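# A short proof of the discretization theorem for the $(r|X_{p-1}+1)$-centroid problem in the plane

Claude

*Autonomous unpublished manuscript*

**Keywords:** Competitive facility location; Leader–follower; Finite dominating set; Discrete Voronoi game

## Abstract

In the $(r|X_{p-1}+1)$-centroid problem, a leader adds one facility to $p-1$ existing ones in the Euclidean plane, and a follower replies with $r$ facilities. Each of $n$ clients goes to the nearest facility, with ties resolved for the leader. Davydov, Kochetov and Carrizosa showed that $O(n^6)$ candidate points suffice for the leader, so the problem can be solved in polynomial time when $r$ is fixed. We give a simpler, self-contained proof with the same bound. If no single facility can capture a given set of clients, one point of the plane certifies this. That point can be chosen to be the new facility, a mirror image of it, or a member of a fixed list. This observation replaces the analysis of the ways in which three disks can intersect.

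## 1. Introduction

We study a location game in which two firms compete for finitely many clients in the Euclidean plane. The leader moves first and places $p$ facilities. The follower sees this decision and places $r$ facilities. The follower receives the demand of a client only by being strictly closer to it. The leader wants to keep as much demand as possible against the best reply.

Competitive location models go back to Hotelling [8]. Drezner [5] considered the sequential game in the plane, and Hakimi [7] considered it on networks, where he named the task of the leader the $(r|p)$-centroid problem. The planar problem is $\Sigma_2^P$-hard [4]. Davydov, Kochetov and Carrizosa [3] proposed a local search that relocates one facility at a time. Finding the best relocation is the $(r|X_{p-1}+1)$-centroid problem. Their main theorem says that it can be solved in polynomial time for each fixed $r$.

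The proof in [3] draws around every client the disk in which the follower can capture it. Helly's theorem reduces the question to triples of disks. Six cases and subcases then describe where the new facility destroys an intersection. They depend on how the disks overlap and on how many of them shrink. The boundaries of the resulting regions give $O(n^6)$ candidate points.

Related results are known for discrete Voronoi games. Banik et al. [1] treat $r=1$, with existing facilities for both players. They characterize the changes in the arrangement of disks and obtain an $O(n^8)$ algorithm. De Berg, Kisfaludi-Bak and Mehr [2] solve the whole game with unit demands in polynomial time for fixed $p$ and $r$, using general algorithms of real algebraic geometry. Such algorithms can also be applied to our subproblem, but this moves the work into a much deeper theorem.

Here we prove the theorem of [3], including the bound $O(n^6)$, by elementary means. We never determine how the disks overlap. Instead, we show that each minimal set of clients that one facility cannot capture has a *witness*, a point of its convex hull that captures none of them. The witness can be taken to be a constant or an isometric function of the new facility, so all conditions on it are described by lines and circles. The argument has one lemma and two short cases. It needs neither Helly's theorem nor general position. The plan of intersecting $O(n^3)$ curves, reflected circles among them, is due to [3]. Our contribution is the simpler derivation of such curves.

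Section 2 fixes the notation. Section 3 treats the reply of the follower. Section 4 proves the main theorem, and Section 5 concludes.

## 2. Mathematical model

Let $J$ be a set of $n\ge 1$ clients with positive demands $w_j$. We identify clients with their locations and merge those that coincide. The Euclidean distance is denoted by $d$. If the leader occupies a set $X$, the best result of the follower is
$$W^*(X)=\max_{|Y|=r}\ \sum\bigl(w_j \mid d(j,Y)<d(j,X)\bigr).$$
An extra facility never hurts its owner, so it does not matter whether a player may use a point twice.

In the *$(r|X_{p-1}+1)$-centroid problem* we are given a set $X_{p-1}$ of $p-1$ points and seek a point $x$ minimizing $W^*(X_{p-1}\cup\{x\})$. The number $p$ is part of the input. Put
$$R_j=d(j,X_{p-1}),\qquad \rho_j(x)=\min\{R_j,\ d(j,x)\},$$
where $R_j=\infty$ if $p=1$.

For a given $x$, a point $y$ *captures* client $j$ if $d(j,y)<\rho_j(x)$. It captures a set $S\subseteq J$ if it captures every client of $S$. We say that $x$ *protects* $S$ if no point captures $S$. Note that
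$$x' \text{ protects every set that } x \text{ protects}\ \Longrightarrow\ W^*(X_{p-1}\cup\{x'\})\le W^*(X_{p-1}\cup\{x\}). \tag{1}$$
Indeed, whatever one facility of the follower captures against $x'$ can then be captured by one facility against $x$.

## 3. The follower problem

The follower problem has a well-known finite reformulation [3,6]. For completeness we prove a crude version, which is all we need.

Fix $x$. Around each client $j$ with $\rho_j(x)>0$, draw the circle of radius $\rho_j(x)$. Call a common point of two such circles a *vertex*. Let $M$ consist of the clients and the midpoints of all pairs of distinct vertices, so $|M|=O(n^4)$.

Suppose that some point captures a nonempty set $S$. The closed disks of the clients in $S$ intersect in a compact convex set $K$ with nonempty interior. If $K$ contains two vertices, their midpoint is interior to all these disks and captures $S$. Otherwise the boundary of $K$, with at most one vertex removed, is connected and cannot pass from one circle to another. Then $K$ is one of the disks, and its center captures $S$.

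In both situations a point of $M$ captures $S$. Thus $W^*(X_{p-1}\cup\{x\})$ can be found by trying all $r$-tuples from $M$. For fixed $r$ there are polynomially many of them.

## 4. Subproblem for the new facility of the leader

We start from a classical description of the convex hull [9], see also [11], and recall its proof.

**Theorem 1** (Kuhn). *Let $S$ be a finite nonempty set in the plane. A point $z$ belongs to $\operatorname{conv}S$ if and only if no point is strictly closer than $z$ to every point of $S$.*

**Proof.** If $y$ is such a point, then $S$ lies in the open half-plane bounded by the perpendicular bisector of $yz$ and containing $y$. Hence $z\notin\operatorname{conv}S$. Conversely, let $z\notin\operatorname{conv}S$, and let $y$ be its projection onto $\operatorname{conv}S$. Then $d(j,z)^2\ge d(j,y)^2+d(y,z)^2>d(j,y)^2$ for all $j\in S$. □

For a given $x$, call $z$ a *witness* for $S$ if
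$$z\in\operatorname{conv}S\qquad\text{and}\qquad d(j,z)\ge\rho_j(x)\ \text{ for all } j\in S.$$
A set with a witness is protected, since a point capturing it would contradict Theorem 1.

The next lemma gives a converse. For three disks, the point it constructs is a corner of the hole between them. Such holes are studied for general convex sets in [10], and the nearest-point device is familiar from Helly-type arguments.

**Lemma 1.** *Let $S$ be an inclusion-minimal set protected by $x$, and let $k\in S$ be arbitrary. Then $S$ has a witness $z$ with $d(j,z)=\rho_j(x)$ for all $j\in S\setminus\{k\}$. Moreover, $|S|\le3$.*

**Proof.** By minimality, for each $i\in S$ some point $y_i$ captures $S\setminus\{i\}$. The closed set
$$Q=\{y \mid d(j,y)\le\rho_j(x)\ \text{ for all } j\in S\setminus\{k\}\}$$
contains $y_k$. Let $z$ be a point of $Q$ nearest to $k$. A point strictly closer than $z$ to all clients of $S$ would lie in $Q$ and be nearer to $k$. So $z\in\operatorname{conv}S$ by Theorem 1.

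Suppose that $z$ captures some $i\in S$, and take $i=k$ if possible. Move $z$ slightly toward $y_i$. The new point $z'$ still captures $i$. By convexity of the distance, it also captures $S\setminus\{i,k\}$. If $i=k$, then $z'$ captures $S$, which is impossible. If $i\ne k$, then $z'\in Q$, and $d(k,y_i)<\rho_k(x)\le d(k,z)$ gives $d(k,z')<d(k,z)$. This contradicts the choice of $z$. Hence $z$ is a witness, and the equalities follow from $z\in Q$.

Finally, triangulating $\operatorname{conv}S$ shows that $z$ lies in the convex hull of at most three clients of $S$. It is a witness for these clients, so by minimality they make up all of $S$. □

**Theorem 2.** *Given $J$ and $X_{p-1}$, there is a set $P$ of $O(n^6)$ points that contains an optimal solution of the $(r|X_{p-1}+1)$-centroid problem for every $r$ and all positive demands. For rational data and fixed $r$, an optimal solution can be found exactly in polynomial time.*

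**Proof.** Let $C_j=\{y\mid d(j,y)=R_j\}$. For distinct clients $i,j$, let $L_{ij}$ be the line through them and $\sigma_{ij}$ the reflection in this line. For each set $S$ of one, two or three clients, let $\Phi_S$ consist of the following maps of the plane:

- the constant maps with value in $S$, in $C_i\cap L_{ij}$, or in $C_i\cap C_j$, for distinct $i,j\in S$;
- the identity and the reflections $\sigma_{ij}$, for distinct $i,j\in S$.

The list $\Phi_S$ has bounded size and does not depend on $x$.

We claim that *every minimal set $S$ protected by $x$ has a witness $\varphi(x)$ with $\varphi\in\Phi_S$.* Call a client $j$ *near* if $d(j,x)<R_j$. Then $\rho_j(x)=d(j,x)$ for near clients, and $\rho_j(x)=R_j$ for the others.

*Case 1: $S$ has at most one near client.* Apply Lemma 1, taking for $k$ the near client if there is one. The witness $z$ lies on $C_j$ for every $j\in S\setminus\{k\}$. For $S=\{k\}$, $\{j,k\}$, or $\{i,j,k\}$, we get $z=k$, $z\in C_j\cap L_{jk}$, or $z\in C_i\cap C_j$, respectively. So $z$ is the value of a constant map in $\Phi_S$.

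*Case 2: $S$ has two near clients $i$ and $j$.* Apply Lemma 1, taking for $k$ the third client if there is one. Then
$$d(i,z)=d(i,x),\qquad d(j,z)=d(j,x).$$
For $|S|=3$ these are the equalities of the lemma. For $|S|=2$ they follow from the witness inequalities and $d(i,z)+d(j,z)=d(i,j)\le d(i,x)+d(j,x)$. Hence $z=x$ or $z=\sigma_{ij}(x)$, and the claim is proved.

By definition, $\varphi(x)$ is a witness for $S$ exactly when $x$ satisfies condition (a) below and, for each $j\in S$, at least one of (b) and (c):
$$\text{(a) } \varphi(x)\in\operatorname{conv}S,\qquad \text{(b) } d(j,\varphi(x))\ge R_j,\qquad \text{(c) } d(j,\varphi(x))\ge d(j,x).$$
Over all $S$, $\varphi\in\Phi_S$ and $j\in S$, these are $O(n^3)$ conditions on $x$. Ignore those that hold everywhere or nowhere. If $\varphi$ is constant, only (c) remains, and it defines a closed disk or a point. If $\varphi$ is an isometry, then $d(j,\varphi(x))=d(\varphi^{-1}(j),x)$. So (a) defines a triangle, a segment or a point, (b) defines the complement of an open disk, and (c) defines a closed half-plane.

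A triangle, a segment or a point is an intersection of at most four closed half-planes. We therefore obtain a nonempty set $\Gamma$ of $O(n^3)$ lines and circles such that each remaining condition defines an intersection of closed sides of curves in $\Gamma$. Let $P$ consist of all common points of two distinct curves of $\Gamma$, together with one point on each curve. Then $|P|=O(n^6)$.

Take any point $x$. Move it along a shortest segment to the union of the curves, reaching a curve $\gamma$. Then move it along $\gamma$ toward a point of $P$, and stop at the first point $x'\in P$. Either move may have length zero. If the path misses a curve $\delta\in\Gamma$, then $x$ and $x'$ are strictly on the same side of $\delta$. If the path meets $\delta$, then $x'\in\delta$, because either $\delta=\gamma$ or the meeting point belongs to $P$. Thus $x'$ lies in every closed side that contains $x$, and so it satisfies every condition that $x$ satisfies.

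Each set protected by $x$ contains a minimal protected set $S$, which has a witness $\varphi(x)$ by the claim. Then $\varphi(x')$ is a witness for $S$ when the new facility is at $x'$. Hence $x'$ protects every set that $x$ protects, and by (1) it is at least as good as $x$. The best point of $P$ is therefore optimal.

To find this point, we evaluate all points of $P$ as in Section 3. It remains to check that the arithmetic can be done exactly. Take the auxiliary half-planes parallel or perpendicular to the segment they define, and axis-parallel for a point. As the extra points of $P$, take the rightmost point of each circle and the point of each line nearest to the origin. Then every coordinate and distance we use comes from a bounded number of input coordinates by a bounded number of arithmetic operations and square roots. Such numbers can be compared in polynomial time by clearing denominators and removing the roots one at a time, since the sign of $a+b\sqrt c$ is determined by the signs of $a$, $b$ and $a^2-b^2c$. □

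## 5. Conclusions

We have given an elementary proof that the best position for one additional facility of the leader can be found in polynomial time for fixed $r$. The proof follows a single witness point for each minimal protected set. Since all conditions on a witness are closed, the leader's candidate set needs no separate treatment of ties, tangent circles or collinear clients. As in [3], this set has $O(n^6)$ points and is independent of $r$ and of the demands. We have not improved this bound, and a smaller set would be useful for local search.
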